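\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Random game trees are fragile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a finite game tree with perfect information, no chance moves and fixed tie-breaking, and draw the payoffs at its leaves independently from finitely supported distributions. We prove that if the backward induction outcome lies in a set with probability $p>0$, then it can be moved into that set by changing $O(\log(1/p))$ leaves on average. The constant is absolute: it does not depend on the tree, the number of players, the number of outcomes or the distributions. Thus the fragility that Larsson and Babichenko found in golden games is present in every such game whose outcome is uncertain. The proof starts from an exact coupling: there is an i.i.d.\ sequence of copies of the outcome, beginning with the true one, whose $k$th further term can be produced by changing at most $k$ leaves. If the game has $m$ positions that are reached by transposition or that directly follow a chance or simultaneous move, the bound becomes $O(\log(1/p)+\sqrt{m\log(1/p)})$. This order is optimal for all $m$ and all $p\le 1/2$.
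\end{abstract}

\section{Introduction}
The \emph{fragility} of a win-lose game is the number of leaf payoffs that the loser has to flip in order to win. Larsson and Babichenko \cite{LB} determined its limiting distribution for \emph{golden games}: alternating games on the complete binary tree, with i.i.d.\ Bernoulli payoffs of parameter $\varphi=\frac{\sqrt5-1}{2}$. This is the only parameter for which the winner stays uncertain as the depth grows. They showed that it is also the only one for which the fragility stays bounded, and that a single flip suffices with probability about $0.77$.

Uncertainty does not force fragility for general functions of independent inputs. The majority of $N$ fair bits is as uncertain as possible, yet about $\sqrt N$ flips are needed to reverse it. This leads to two questions.
\begin{enumerate}
\item Can some other tree, payoff distribution or set of players produce a random game whose outcome is both uncertain and robust?
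\item If not, which further features of a game create robustness, and how much?
\end{enumerate}

For trees with perfect information, independent leaves and no chance moves, the answer to the first question is no. Let $U$ be a set of outcomes that contains the backward induction outcome with probability $p>0$, and let $D(U)$ be the number of leaves that must be changed to obtain an outcome in $U$. Theorem~\ref{thm:fresh} says that each changed leaf is worth an independent new draw of the entire game. In particular,
\[
\Pr[D(U)>d]\le(1-p)^{d+1}.
\]
Table~\ref{tab} compares our general bounds with the values for golden games.

\begin{table}[ht!]
\centering
\caption{Probability that $d$ changes move the outcome across a partition into two sets of probabilities $\varphi$ and $1-\varphi$.}\label{tab}\vspace{2mm}
\begin{tabular}{l|c|c|c|}
$d$ & 1 & 2 & 3\\ \hline
Golden games, limit \cite{LB} & $0.773$ & $0.972$ & $0.999$\\
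Every win-lose tree (Proposition~\ref{pro:poisson}) & $\ge0.665$ & $\ge0.913$ & $\ge0.981$\\
Every tree, any players (Theorem~\ref{thm:fresh}) & $\ge0.472$ & $\ge0.708$ & $\ge0.832$
\end{tabular}
\end{table}

Independent draws find an unlikely set only after about $1/p$ changes. Our main result, Theorem~\ref{thm:main}, improves this exponentially:
\[
\E D(U)\le C\log(1/p),
\]
with an absolute constant $C$. Equivalently, a set of outcomes that is $k$ changes away on average has probability at most $e^{-k/C}$. A game tree can be robust only if its result is almost certain before the payoffs are drawn.

Theorem~\ref{thm:junction} addresses the second question. Chance moves, simultaneous moves and transpositions (different lines of play that reach the same position) join trees together at what we call \emph{junctions}. With $m$ junctions, the bound acquires an extra term $C\sqrt{m\log(1/p)}$, and it still does not involve the size of the game. Proposition~\ref{pro:sharp} shows that both terms are needed.

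\subsection{Related literature}
The golden threshold for minimax trees goes back to Pearl \cite{Pearl}. In the literature on search, the number of leaves needed to alter a minimax value is McAllester's conspiracy number \cite{McA}. Arieli and Babichenko \cite{AB} study the equilibrium outcome of random two-player games on binary trees, including non-zero-sum ones. The closest work to ours is \cite{LB}, whose recursions rely on the self-similarity of one zero-sum tree.

For any set of probability $p$ in a product of $N$ probability spaces, the expected Hamming distance to the set is at most $\sqrt{N\log(1/p)/2}$; see Marton \cite{Marton}, and Harper \cite{Harper} for the cube. Theorem~\ref{thm:junction} replaces $N$ by the number of junctions, at the price of a constant factor and the term $C\log(1/p)$. The last step of its proof uses the logarithmic potential of Etesami, Mahloujifar and Mahmoody \cite{EMM}, with a whole game tree in the role of one coordinate.

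The win-lose case is much easier than the general one. A win-lose tree is a series-parallel network, so there the bound $(1-p)^{d+1}$ follows from Menger's theorem and the inequality of van den Berg and Kesten \cite{BK}. With general preferences there is no such monotone description, since the value of a subgame cannot be summarized by one bit. Our coupling inserts outcomes into a sequence by rank, a device familiar from inversion tables of permutations and from the lookdown construction \cite{DK}. We know of no earlier bound for general preferences that is independent of the size of the tree.

\section{Model and main results}
A \emph{random game tree} is a finite rooted tree whose leaves carry independent random \emph{outcomes}, each with finite support. We label an outcome by its leaf, so different leaves have disjoint supports. Every internal node has a fixed strict linear order on the outcomes. The \emph{value} of a leaf is its outcome, and the value of an internal node is the highest of its children's values in the order of that node.

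In the intended application an outcome is a vector of payoffs, and a node orders outcomes by the payoff of the player who moves there, with ties broken in a fixed order. The value of the root is then the backward induction outcome. We denote its law by $\pi$. Logarithms are natural.

\begin{definition}
A \emph{change} replaces the outcome at one leaf by another element of that leaf's support. For a set $U$ of outcomes, $D(U)$ is the least number of changes after which the value of the root lies in $U$. We write $D(s)$ for $D(\{s\})$.
\end{definition}

The changes are chosen after all the leaves have been observed. The random variable $D(U)$ is finite exactly when $\pi(U)>0$. We begin with the elementary win-lose case.

\begin{proposition}\label{pro:poisson}
In a two-player win-lose random game tree, let $U$ be the set of wins for a given player, and let $p=\pi(U)>0$. Then $D(U)$ is stochastically dominated by a Poisson variable of mean $\log(1/p)$.
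\end{proposition}

\begin{example}\label{ex:poisson}
Let the opponent choose one of $n$ leaves, each of which lies in $U$ with probability $p^{1/n}$. Then $\pi(U)=p$, and $D(U)$ is binomial with parameters $n$ and $1-p^{1/n}$. Its law and its mean converge to those of the Poisson variable, so Proposition~\ref{pro:poisson} is sharp.
\end{example}

For the next two results the orders at the nodes are arbitrary.

\begin{theorem}\label{thm:fresh}
Every random game tree can be coupled with an i.i.d.\ sequence $Z_0,Z_1,\dots$ of law $\pi$ such that, almost surely, $D(Z_k)\le k$ for all $k\ge0$. Consequently, for any sets $V_0,V_1,\dots$ of outcomes,
\begin{equation}\label{eq:fresh}
\Pr[D(V_i)>i\text{ for all }i]\le\prod_{i\ge0}(1-\pi(V_i)).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every random game tree and every set $U$ with $p=\pi(U)>0$,
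\[
\E D(U)\le C\log\frac1p,\qquad
\Pr\Big[D(U)>C\log\frac1p+t\Big]\le e^{-t/C}\quad(t\ge0).
\]
\end{theorem}

A \emph{general random game} is played on a finite acyclic directed graph in which every position can be reached from the root. Terminal positions carry independent outcomes with finite supports. At a \emph{decision position} there is a fixed strict order on pairs (move, value of the resulting position), and the value is taken from the best available pair. At every other nonterminal position, called a \emph{free position}, the value is an arbitrary fixed function of the values of the immediate successors. Examples are the expected payoff of a chance move, and the payoff of a selected equilibrium of a simultaneous move. We define $\pi$ and $D$ as before.

\begin{definition}
A \emph{junction} is a position that has at least two incoming edges or is an immediate successor of a free position.
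\end{definition}

\begin{theorem}\label{thm:junction}
There is an absolute constant $C$ such that, for every general random game with $m$ junctions and every set $U$ with $p=\pi(U)>0$,
\[
\E D(U)\le C\Big(\log\frac1p+\sqrt{m\log\frac1p}\,\Big).
\]
\end{theorem}

\begin{proposition}\label{pro:sharp}
For all $m\ge0$ and $0<p\le1/2$ there are a general random game with at most $m$ junctions and a set $U$ with $\pi(U)\ge p$ such that $\E D(U)$ is at least a positive absolute constant times $\log(1/p)+\sqrt{m\log(1/p)}$.
\end{proposition}

\begin{rem}
The constant that our proof gives in Theorem~\ref{thm:main} is enormous. We do not know whether the Poisson bound of Proposition~\ref{pro:poisson} holds for arbitrary preferences.
\end{rem}

\section{Proofs}
A node with several children can be replaced by binary nodes that all have its order, so we assume that trees are binary. In inductions, $\pi_L,D_L$ and $\pi_R,D_R$ refer to the two subgames at the root. Letters $a$ and $b$ denote outcomes in the supports of $\pi_L$ and $\pi_R$, and $a\vee b$ is the higher of the two in the order $<$ of the root. For numbers, $\wedge$ denotes the minimum.

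\subsection{Win-lose games}
\begin{proof}[Proof of Proposition~\ref{pro:poisson}]
We use induction, reading a Poisson variable of infinite mean as $\infty$. At a leaf with $p>0$ we have $D\le1$ and $\Pr[D=0]=p$, which suffices. At a node of the opponent, $D=D_L+D_R$ and $p=p_Lp_R$, and independent Poisson variables add.

At a node of the given player, $D=D_L\wedge D_R$ and the losing probabilities multiply: $q=q_Lq_R$. For $k\ge1$, a Poisson variable of mean $-\log(1-q)$ is at least $k$ with probability
\[
Q_k(q)=\frac1{(k-1)!}\int_0^q(-\log(1-t))^{k-1}\,dt .
\]
This is a power series with nonnegative coefficients that sum to $1$. So $Q_k(q)=\E q^N$ for some random integer $N$. Both $q_L^N$ and $q_R^N$ are nonincreasing in $N$, and hence $Q_k(q_L)Q_k(q_R)\le Q_k(q_Lq_R)$, as required.
\end{proof}

\subsection{One change gives a new draw}
\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
For a single leaf, let $Z_0$ be its outcome and let $Z_1,Z_2,\dots$ be independent copies. Otherwise let $(a_i)$ and $(b_j)$ be the sequences of the two subgames, constructed independently.

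We keep three increasing lists of unused indices: $(i_r)_{r\ge0}$ for the $a$'s, $(j_r)_{r\ge0}$ for the $b$'s and $(k_r)_{r\ge0}$ for the $Z$'s. Initially $i_r=j_r=k_r=r$. Go through the outcomes in the supports of $\pi_L$ and $\pi_R$ from the highest to the lowest. When the current outcome $s$ is a left outcome, do the following simultaneously for all $r$ with $a_{i_r}=s$: put $Z_{k_r}=s$, and delete $i_r$ and $k_r$ from their lists. Treat right outcomes symmetrically. Stop after processing the first outcome that is the lowest on its own side. Before that step all three lists are almost surely infinite, and that step assigns all the remaining $Z$'s.

Consider the step of a left outcome $s$. Given the past, the unused $a$'s are i.i.d.\ with law $\pi_L(\,\cdot\mid\le s)$. Thus every unassigned $Z$ receives the value $s$ independently, with probability
\[
\frac{\pi_L(s)}{\pi_L(\le s)}=\frac{\pi_L(s)\,\pi_R(<s)}{\pi_L(\le s)\,\pi_R(<s)}=\frac{\pi(s)}{\pi(\le s)}.
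\]
The same holds for right outcomes. Therefore $(Z_k)$ is i.i.d.\ with law $\pi$.

We claim that before every step
\begin{equation}\label{eq:invariant}
i_r+j_t\le k_{r+t}\qquad\text{for all }r,t\ge0.
\end{equation}
This is true initially. Suppose that a left step retains the ranks $e_0<e_1<\cdots$. Since $e_r+t\le e_{r+t}$, we have $i_{e_r}+j_t\le k_{e_r+t}\le k_{e_{r+t}}$, which is \eqref{eq:invariant} for the new lists. Right steps are symmetric.

When $Z_{k_r}$ receives the left outcome $s=a_{i_r}$, the unused outcome $b_{j_0}$ lies below $s$. We can make the left value $a_{i_r}$ and the right value $b_{j_0}$, and so the root value $s$, with at most $i_r+j_0\le k_r$ changes. The right case is the same. Finally, the event in \eqref{eq:fresh} implies that $Z_i\notin V_i$ for all $i$.
\end{proof}

\subsection{The best of many draws}
The following lemma is used twice. It says that cheap repeated draws can compensate for the loss in Jensen's inequality. Put $\delta=10^{-4}$.

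\begin{lemma}\label{lem:draws}
For every $K\ge1$ there is $\eta>0$ with the following property. Let $a_0,a_1,\dots$ be i.i.d., and let $X_k=X(a_k)$ take values in $[0,K]$ and have mean $1$. Call $a$ \emph{central} if $|X(a)-1|\le\delta$. Let $\zeta\ge0$, and let $G\ge0$ satisfy
\begin{equation}\label{eq:pair}
\max\{G(a,a'),G(a',a)\}\ge100\,(X(a)-X(a'))^2-\zeta
\end{equation}
for all central $a,a'$. If a random variable $W$ satisfies $W\ge X_0+G(a_0,a_1)$ and $W\ge e^{-\eta k}X_k$ for all $k$, then $\E[1/(W\wedge2)]\le1+\zeta$.
\end{lemma}

\begin{proof}
Write $W'=W\wedge2$. Choose an integer $N\ge48(K+\delta)/\delta$, then a small $\nu>0$, and then a small $\eta$.

Suppose that $\operatorname{Var}X_0\ge\nu$. Then $\E(X_0-1)_+\ge\nu/(2K)$, so $\Pr[X_0\ge1+\nu']\ge\nu'$ for $\nu'=\nu/(4K^2)$. The first $k$ with $X_k\ge1+\nu'$ is a geometric variable, and $\E[1/W']\le\E e^{\eta k}/(1+\nu')\le1$.

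Now suppose that $\operatorname{Var}X_0<\nu$. Put
\[
q_-=\Pr[X_0<1-\delta],\quad q_+=\Pr[X_0>1+\delta],\quad v=\E[(X_0-1)^2;\,a_0\text{ central}],
\]
and $q=q_-+q_+$. By the choice of $\nu$ we have $Nq\le1$, $34K^2q\le\delta$ and $\Pr[|X_0-1|\le\delta/4]\ge1/2$. We must show that $R=1/W'-(2-X_0)$ has mean at most $\zeta$.

If $X_0<1-\delta$, the first $k\ge1$ with $X_k\ge1-\delta/4$ gives $\E[1/W'\mid a_0]\le1+\delta/2$, so $\E[R\mid a_0]\le-\delta/2$. If $X_0>1+\delta$, then $R\le K$. If $a_0$ is central, then $W'\ge X_0$ and
\[
R\le2(X_0-1)^2-(W'-X_0)/3 .
\]

We bound $\Gamma=\E[W'-X_0;\,a_0\text{ central}]$ in two ways. With probability at least $Nq_+/4$ we have $|X_0-1|\le\delta/4$ and $X_k>1+\delta$ for some $1\le k\le N$. On this event $W'-X_0\ge\delta/2$, so $\Gamma\ge\delta Nq_+/8$. Also, \eqref{eq:pair} and the exchangeability of $a_0,a_1$ give
\[
\Gamma\ge50\,\E[(X_0-X_1)^2;\,a_0,a_1\text{ central}]-\zeta\ge50(v-2K^2q^2)-\zeta,
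\]
because $|\E[X_0-1;\,a_0\text{ central}]|\le Kq$. Averaging the two bounds,
\[
\E R\le-\frac{\delta q_-}2+Kq_++2v-\frac{\delta Nq_+}{48}-\frac{50}6(v-2K^2q^2)+\zeta
\le-\frac{\delta q}2+17K^2q^2+\zeta\le\zeta.\qedhere
\]
\end{proof}

\subsection{The logarithmic bound}
The depth of the tree is unbounded, so our induction cannot afford to lose even a small constant factor at each node. We prove a stronger statement that passes through a node with no loss.

Fix absolute constants in the following order. Put $\theta_0=e^{25}$ and $c=1/(20(1+\theta_0)^2)$. Then take $c'>0$ small, an integer $J$ large, $\beta>0$ small, $M$ large and $\eps>0$ small, each in terms of its predecessors. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\eps$, uniformly in everything except the earlier constants.

For $x\ge0$ let
\[
f(x)=(1+x)^{-\beta}\big(1+\beta\log(1+x)\big)^{-2},\qquad g(x)=1-f(x).
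\]
We use four properties of these functions.
\begin{itemize}
\item[(F1)] $g$ is increasing and concave, $g(0)=0$ and $g(x)\le3\beta x$. As $\beta\to0$, the function $g/(3\beta)$ converges locally uniformly to $\log(1+x)$, together with two derivatives.
\item[(F2)] For $x\le y$ we have $\big(\frac{1+x}{1+y}\big)^{3\beta}\le f(y)/f(x)\le\big(\frac{1+x}{1+y}\big)^{\beta}$.
\item[(F3)] For $0<\alpha\le1$, $f(x)$ is a concave increasing function of $1/(\alpha+x)$.
\item[(F4)] If $\xi,\xi'$ are i.i.d.\ with $\Pr[\xi>x]=f(x)$, then $\Pr[\xi\xi'>x]\le25f(x)$.
\end{itemize}
The first two follow from
\[
-\frac{f'(x)}{f(x)}=\frac\beta{1+x}\Big(1+\frac2{1+\beta\log(1+x)}\Big).
\]
For (F3), the logarithmic derivative of $-f'(x)(\alpha+x)^2$ is at least $\frac2{\alpha+x}-\frac{1+4\beta}{1+x}>0$. For (F4), the variable $\beta\log(1+\xi)$ has tail $e^{-y}(1+y)^{-2}$ and density at most three times its tail. Now use $1+\xi\xi'\le(1+\xi)(1+\xi')$ and $\int_0^y(1+t)^{-2}(1+y-t)^{-2}dt\le8(1+y)^{-2}$.

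By (F2) we may choose $M$ so that
\begin{equation}\label{eq:M}
f(Mx/10)\le f(x)/4\qquad\text{for all }x\ge1.
\end{equation}
Put $\rho=1+\eps^2$ and $w_i=\eps\rho^i$ for $i\ge0$, so that
\begin{equation}\label{eq:w}
\rho^i=1+\eps\sum_{j<i}w_j .
\end{equation}
For finitely supported real sequences define
\[
[y]=\sum_iw_iy_i,\qquad\langle y,y'\rangle=[y][y']+\eps^{-1/2}\sum_iw_i^2y_iy'_i,\qquad\|y\|^2=\langle y,y\rangle.
\]
This norm is monotone on nonnegative sequences, and $\|y\|\ge[y]$.

A \emph{target} is a sequence $V_0\supseteq V_1\supseteq\cdots$ of sets of outcomes that is eventually empty. It is \emph{hit} if $D(V_i)\le i$ for some $i$.

\begin{proposition}\label{pro:target}
In every random game tree, a target with $\pi(V_i)=u_i$ is hit with probability at least $g(\|u\|)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{pro:target}]
Take $V_i=U$ for $i\le d$ and $V_i=\emptyset$ afterwards. By \eqref{eq:w}, $1+\|u\|\ge p\rho^{d+1}$. Hence $\Pr[D(U)>x]\le(p\rho^x)^{-\beta}$ for all real $x\ge0$. This gives the tail bound with $C_0=1/(\beta\log\rho)$, and so $\E D(U)\le C_0(1+\log(1/p))$. That proves the bound on the mean for $p\le1/2$. For $p>1/2$, Theorem~\ref{thm:fresh} gives $\E D(U)\le(1-p)/p\le2\log(1/p)$.
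\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:target}]
Write $\theta=\|u\|$. For a single leaf, the target is surely hit if $u_1>0$. If $u_1=0$, it is hit with probability $u_0\ge\theta\ge g(\theta)$.

Assume the proposition for the two subgames at the root. Suppose, for a contradiction, that the target is hit with probability less than $g(\theta)$. We will condition on the left subgame and split the conditional hitting probability at the level $g(3\theta)$. The lower part is controlled by Theorem~\ref{thm:fresh}, and the upper part by the induction hypothesis on the left.

\medskip\noindent\textbf{Step 1: conditioning on the left subgame.}
The target is hit with probability at least $u_0$, so $u_0\le3\beta\theta$. By \eqref{eq:w} and the monotonicity of $u$,
\[
w_iu_i\le\eps u_0+\eps^2[u]\le\eps\theta .
\]
If $0\le\bar y\le u$ and $\|\bar y\|\ge\theta/10$, it follows that $\eps^{-1/2}w_i\bar y_i\le10\sqrt\eps\,\|\bar y\|$. For such $\bar y$ we therefore have
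\begin{equation}\label{eq:tangent}
[\bar y]=(1-o(1))\|\bar y\|,\qquad\frac{\langle y,\bar y\rangle}{\|\bar y\|}=\sum_i(1+o(1))\,w_iy_i .
\end{equation}
Let $\ell(y)=\sum_i\ell_iy_i=\langle y,u\rangle/\theta$. Then $\ell(u)=\theta$ and $\ell(y)\le\|y\|$.

For a left outcome $a$ put
\[
V_i^a=\{b:a\vee b\in V_i\},\qquad v_i(a)=\pi_R(V_i^a).
\]
Expectations of functions of $a$ are taken under $\pi_L$, so $\E v(a)=u$. Let $\sigma$ be the conditional probability of a hit given the left leaves, and define $\Theta\in[0,\infty]$ by $g(\Theta)=\sigma$. Our supposition is that
\begin{equation}\label{eq:contra}
\E\sigma<g(\theta),\qquad\text{that is,}\qquad\E f(\Theta)>f(\theta).
\end{equation}

If $D_L(a)\le i$, it suffices to hit the target $(V^a_{i+j})_{j\ge0}$ in the right subgame. In that case the induction hypothesis and \eqref{eq:fresh} give
\begin{equation}\label{eq:right}
\Theta\ge\Theta_i(a):=\sum_{j\ge0}w_jv_{i+j}(a),\qquad
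\sigma\ge\sigma_i(a):=1-\prod_{j\ge i}(1-v_j(a)).
\end{equation}
Both $\Theta_i(a)$ and $\sigma_i(a)$ are nonincreasing in $i$.

For $x>0$ let $n_x(a)$ be the sum of $w_i$ over the indices with $\Theta_i(a)\ge x$. The induction hypothesis for the left target $(\{a:\Theta_i(a)\ge x\})_i$ gives
\begin{equation}\label{eq:left}
\Pr[\Theta\ge x]\ge g(\E n_x).
\end{equation}
If $k$ is the first index with $\Theta_k(a)<x$, then $\sum_{i\ge k}w_iv_i(a)=\rho^k\Theta_k(a)\le(1+\eps n_x(a))x$. Hence, for every $t>0$,
\begin{equation}\label{eq:split}
[v(a)\wedge t]\le x+(t+\eps x)\,n_x(a).
\end{equation}

Now define
\[
(z,\tau)=\begin{cases}(1,\;M\theta)&\text{if }\theta>\theta_0,\\ (c'\theta,\;g^{-1}(c\theta))&\text{if }\theta\le\theta_0.\end{cases}
\]
In both cases $z\le1\wedge\theta$ and $\tau\le M\theta$. For the latter, when $\theta\le\theta_0$, concavity and \eqref{eq:M} give $g(M\theta)\ge3\theta/(4\theta_0)\ge c\theta$.

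Call $a$ \emph{heavy} if $[v(a)\wedge z]>2\tau$. Let $y(a)=0$ for heavy $a$, and $y(a)=v(a)\wedge z$ otherwise. Put
\[
\theta'=\|\E y(a)\|,\qquad\theta_H=\ell\big(\E[v(a)\wedge z;\,a\text{ heavy}]\big).
\]
Both are at most $\theta$, and
\begin{equation}\label{eq:decomp}
\theta\le\theta'+\theta_H+\ell\big(\E(v(a)-z)_+\big).
\end{equation}
By \eqref{eq:split}, a heavy $a$ has $[v(a)\wedge z]\le2(z+\eps\tau)n_\tau(a)$. So $\theta_H\le3(z+\eps\tau)\E n_\tau$, and \eqref{eq:left} and concavity give
\begin{equation}\label{eq:heavy}
\Pr[\Theta\ge\tau]\ge\frac{\theta_H}\theta\;g\Big(\frac1{3(z/\theta+\eps M)}\Big).
\end{equation}
All of this remains valid if the two subgames exchange roles.

\medskip\noindent\textbf{Step 2: the lower part.} We prove that
\begin{equation}\label{eq:light}
\theta'\ge\theta/10\quad\Longrightarrow\quad\E f(\Theta\wedge3\theta)\le f(\theta').
\end{equation}
Let $\bar y=\E y(a)$, $\ell'(y)=\langle y,\bar y\rangle/\theta'$, $\alpha=1\wedge\theta$ and $Q=\alpha+\theta'$. Put $\gamma_i(a,a')=\pi_R(V_{i+1}^{a'}\setminus V_i^a)$. We apply Lemma~\ref{lem:draws}, with $\zeta=0$, to the sequence $(a_k)$ that Theorem~\ref{thm:fresh} provides for the left subgame, and to
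\[
X(a)=\frac{\alpha+\ell'(y(a))}Q,\quad W=\frac{\alpha+\Theta}Q,\quad
G(a,a')=\frac{\|y(a)+\gamma(a,a')\|-\ell'(y(a))}Q .
\]
Here $X$ has mean $1$, $0<X\le40M$ and $G\ge0$.

Hitting the right target $(V_i^{a_0}\cup V_{i+1}^{a_1})_i$ suffices for a hit at the root. So $\Theta\ge\|v(a_0)+\gamma(a_0,a_1)\|$, and $W\ge X_0+G(a_0,a_1)$. Next, if a sequence $y$ has entries in $[0,\alpha]$, deleting its first entry and shifting multiplies $\alpha+[y]$ by at least $1-\eps$. By \eqref{eq:right} and \eqref{eq:tangent}, for $k\ge1$,
\[
W\ge(1-\eps)^k(1-o(1))X_k\ge e^{-\eta k}X_k .
\]

It remains to check \eqref{eq:pair}. This is where we use that the root chooses one of its two values. Let $a<a'$, and let $j$ be the last index with $a'\in V_j$, or $-1$ if there is none. The outcomes $a\vee b$ and $a'\vee b$ differ only when $b<a'$, and then the second equals $a'$. Consequently:
\begin{itemize}
\item if $i\le j-1$, then $V_i^a\subseteq V_i^{a'}$, and the difference is contained in $V_{i+1}^{a'}\setminus V_i^a$;
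\item if $i\ge j+2$, then $V_i^{a'}\subseteq V_i^a$, and the difference is contained in $V_i^a\setminus V_{i-1}^{a'}$.
\end{itemize}
Suppose that $a$ and $a'$ are central. They are not heavy, since a heavy outcome has $X\le10/11$. Thus $\Delta=y(a)-y(a')$ satisfies $|\Delta_i|\le|v_i(a)-v_i(a')|$, and
\begin{equation}\label{eq:two}
\sum_{i\ne j,j+1}w_i|\Delta_i|\le[\gamma(a,a')]+\rho\,[\gamma(a',a)].
\end{equation}
Let $d=|X(a)-X(a')|\le2\delta$ and $A=\sum_iw_i|\Delta_i|$, so that $dQ=|\ell'(\Delta)|\le2A$.

If the left side of \eqref{eq:two} is at least $A/2$, then one of the two sequences $\gamma$ has $\ell'(\gamma)\ge A/6$. The corresponding value of $G$ is at least $d/12\ge100d^2$.

Otherwise $w_i|\Delta_i|\ge A/4$ for some $i$. The component of $\Delta$ orthogonal to $\bar y$ then has squared norm
\[
\|\Delta\|^2-\ell'(\Delta)^2\ge\frac{A^2}{16\sqrt\eps}-4A^2\ge\frac{d^2Q^2}{80\sqrt\eps}.
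\]
The orthogonal component of one of $y(a),y(a')$ has at least a quarter of this squared norm. For that sequence $0\le\ell'(y)\le2Q$, so the corresponding value of $G$ is at least $\sqrt{4+d^2/(320\sqrt\eps)}-2\ge100d^2$.

Lemma~\ref{lem:draws} therefore applies. Since $2Q-\alpha\le3\theta$, it gives
\[
\E\frac1{\alpha+(\Theta\wedge3\theta)}\le\frac1{\alpha+\theta'} .
\]
Now (F3) and Jensen's inequality give \eqref{eq:light}.

\medskip\noindent\textbf{Step 3: the case $\theta>\theta_0$.}
Here $z=1$, so $\theta\le\theta'+\theta_H$. Suppose first that $\theta'\ge\theta/10$. By (F2), $f(\theta')\le f(\theta)(1+30\beta\theta_H/\theta)$. By (F2) and \eqref{eq:M}, $f(3\theta)-f(M\theta)\ge f(\theta)/2$. By \eqref{eq:heavy} and (F1),
\[
\Pr[\Theta\ge M\theta]\ge g(\theta_0/4)\,\theta_H/\theta\ge60\beta\theta_H/\theta .
\]
Together with \eqref{eq:light}, these give
\[
\E f(\Theta)\le f(\theta')-\big(f(3\theta)-f(M\theta)\big)\Pr[\Theta\ge M\theta]\le f(\theta),
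\]
contrary to \eqref{eq:contra}.

So $\theta'<\theta/10$, and the same holds with the subgames exchanged. Therefore
\[
\sum_iw_i\Pr[a\vee b\in V_i,\ a\text{ and }b\text{ heavy}]\ge[u]-\theta/5\ge0.7\,\theta .
\]
By Markov's inequality, the heavy outcomes on each side have probability at most $1/(2M)$. Hence the left side is at most $\E\big[[v(a)\wedge M^{-1}];\,a\text{ heavy}\big]$. For $0<x\le M\theta$, \eqref{eq:split} bounds this by $\theta/2+(M^{-1}+\eps x)\E n_x$. It follows that
\[
\E n_x\ge\frac{M\theta}{10}\wedge\frac\theta{10\eps x}.
\]
Take $\xi,\xi'$ as in (F4), independent of the game. By \eqref{eq:left}, \eqref{eq:M}, (F4) and (F2),
\[
\E f(\Theta)=\Pr[\xi>\Theta]\le f(M\theta)+f\Big(\frac{M\theta}{10}\Big)+\Pr\Big[\xi\xi'>\frac\theta{10\eps}\Big]\le\Big(\frac12+o(1)\Big)f(\theta),
\]
again contrary to \eqref{eq:contra}.

\medskip\noindent\textbf{Step 4: the case $\theta\le\theta_0$.}
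Put $T=c\theta$ and $t_0=g(3\theta)$, so that $t_0\le z\le T/2$. Define
\[
P(t)=\Pr[\sigma\ge t],\qquad I_0=\int_{t_0}^TP(t)\,dt,\qquad I=\int_{t_0}^1P(t)\,dt.
\]
Then $\E\sigma=\E[\sigma\wedge t_0]+I$. By \eqref{eq:heavy} and the choice of $c'$,
\begin{equation}\label{eq:I0}
I_0\ge\frac T2P(T)\ge\frac c2\,g\Big(\frac1{4c'}\Big)\theta_H\ge200\beta\theta_H .
\end{equation}

Give each pair $(a,i)$ the weight $\ell_i\pi_L(a)$. Shifting $i$ by at most $J+J^2$ changes this weight by a factor $1+o(1)$. Call a pair with $i\ge J$ \emph{broad} if $v_{i-J}(a)\ge1/J$, and \emph{thin} otherwise. For $t>0$ let
\begin{align*}
r_1(t)&=\text{the weight of the pairs with $v_i(a)>t$ that are broad or have $i<J$},\\
r_2(t)&=\text{the weight of the thin pairs with $v_i(a)>t$},\\
r(t)&=\text{the weight of the pairs with $\sigma_i(a)>t$}.
\end{align*}
Clearly $r\ge r_1+r_2$. The induction hypothesis for the left target $(\{a:\sigma_i(a)>t\})_i$, together with $\ell\le\|\cdot\|$, gives $P(t)\ge g(r(t))$. With $\theta_1=\int_z^1r_1$ and $\theta_2=\int_z^1r_2$, inequality \eqref{eq:decomp} reads
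\begin{equation}\label{eq:h}
h:=\theta-\theta'\le\theta_H+\theta_1+\theta_2 .
\end{equation}

\emph{Choosing the side.} For $i\ge J$ let $A_i=\{a:(a,i)\text{ is broad}\}$, and let $B_i$ be the analogous set of right outcomes. Then $\pi_L(A_i)\le Ju_{i-J}$ and $\pi_R(B_i)\le Ju_0\le3J\beta\theta_0$. Hence
\begin{multline*}
\sum_{i\ge J}\ell_i\big(\Pr[a\vee b\in V_i,\,a\in A_i]+\Pr[a\vee b\in V_i,\,b\in B_i]\big)\\
\le\theta+\sum_{i\ge J}\ell_i\pi_L(A_i)\pi_R(B_i)\le(1+6J^2\beta\theta_0)\theta\le1.1\,\theta .
\end{multline*}
Also $\sum_{i<J}\ell_iu_i=o(1)\theta$. Exchanging the subgames if necessary, we may assume that $\theta_1\le0.6\,\theta$.

\emph{Thin pairs.} If $(a,i)$ is thin and $v_i(a)>z$, then $v_i(a)<1/J$, and
\[
\sigma_{i-J}(a)-v_{i-J}(a)\ge(1-1/J)\big(1-(1-v_i(a))^J\big)\ge Jv_i(a)/2 .
\]
Since $T\le Jz/4$, the pair $(a,i-J)$ is counted in $r(t)$ but not in $r_1(t)$ for all $t$ in a subinterval of $[T,1]$ of length at least $Jv_i(a)/4$. Put $c_1=e^{-2/c}$. As $J\ge1000/c_1$, we obtain
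\begin{equation}\label{eq:thin}
c_1\int_T^1(r-r_1)\ge c_1J\theta_2/5\ge200\,\theta_2 .
\end{equation}
For $t\ge T$ we have $g(r(t))\le P(t)\le\E\sigma/T\le3\beta/c$. By (F1) this implies $r(t)\le e^{2/c}$, and so
\begin{equation}\label{eq:slope}
g'\ge c_1\beta\quad\text{on }[0,r(t)]\qquad(t\ge T).
\end{equation}
From \eqref{eq:I0}, \eqref{eq:thin} and \eqref{eq:slope} we get $200\beta(\theta_H+\theta_2)\le I\le3\beta\theta$. Thus $h\le0.7\,\theta$ and $\theta'\ge0.3\,\theta$. Step 2 gives $\E[\sigma\wedge t_0]\ge g(\theta')$, so \eqref{eq:contra} implies
\begin{equation}\label{eq:I}
I<g(\theta)-g(\theta')\le g(h).
\end{equation}

\emph{The remaining pairs.} Let $t_1=1-e^{-J}$. Since $P$ is nonincreasing, \eqref{eq:I} gives $(t_1-t_0)g(r(t_1))<g(h)$. By (F1), the ratio $g(1.1x)/g(x)$ on $(0,\theta_0]$ exceeds $1$ by at least an absolute constant. As $J$ is large and $\beta$ is small, we conclude that $r(t_1)\le1.1h$.

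A broad pair with $i\ge J+J^2$ has $\sigma_{i-J-J^2}(a)>t_1$, so such pairs have total weight at most $1.2h$. The pairs with $i<J+J^2$ and $v_i(a)>t$ have weight at most $o(1)\,\pi_L(v_0(a)>t)\le o(1)P(t)$. Therefore
\begin{equation}\label{eq:r1}
r_1(t)\le1.2h+o(1)P(t)\qquad(t>0).
\end{equation}
Let $\Lambda=g(\theta)/\theta\le3\beta$. We claim that
\begin{equation}\label{eq:layer}
P(t)\ge\Lambda r_1(t)+\tfrac12c_1\beta\,(r(t)-r_1(t))\qquad(t\ge T).
\end{equation}
If $r_1(t)\le\theta$, this follows from $g(r_1(t))\ge\Lambda r_1(t)$ and \eqref{eq:slope}. If $r_1(t)>\theta$, then $1.2h\le0.84\,r_1(t)$, so \eqref{eq:r1} gives $\Lambda r_1(t)\le P(t)/2$. The other half of $P(t)$ is at least $c_1\beta r(t)/2$ by \eqref{eq:slope}.

Integrating \eqref{eq:r1} over $[z,T]$ gives $\Lambda\int_z^Tr_1\le1.2\Lambda Th+I_0/2$. Combine this with \eqref{eq:I0}, \eqref{eq:h}, \eqref{eq:thin} and \eqref{eq:layer}:
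\[
I\ge\Lambda\theta_1-1.2\Lambda Th+100\beta(\theta_H+\theta_2)\ge\Lambda h\,(1-1.2c\theta).
\]
On the other hand, the slope of the chord of $g$ over $[\theta',\theta]$ is smaller than the slope $\Lambda$ over $[0,\theta]$ by at least
\[
\frac{\theta'}2\min_{[0,\theta_0]}|g''|\ge\frac{0.3\,\beta\theta}{(1+\theta_0)^2}\ge2c\theta\Lambda .
\]
So $g(\theta)-g(\theta')\le\Lambda h(1-2c\theta)\le I$. This contradicts \eqref{eq:I} and completes the induction.
\end{proof}

\subsection{Games with junctions}
We first show that a whole tree can be steered almost as efficiently as a single coordinate.

\begin{lemma}\label{lem:steer}
There is an absolute constant $B_0$ such that, for every random game tree, every $B\ge B_0$ and every function $h\ge0$ with mean $1$ under $\pi$,
\[
\E\min_s\big(D(s)-B\log h(s)\big)\le1600/B .
\]
\end{lemma}

\begin{proof}
Let $Y=\max_sh(s)e^{-D(s)/B}$. We must show that $\E\log Y\ge-1600/B^2$. Put $\mu=\E_\pi(h-6)_+$ and $\kappa=B\log\rho$, which we may assume to be large.

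For $0<x\le6$, hitting the target $V_i=\{h\ge xe^{i/B}\}$ implies $Y\ge x$. By \eqref{eq:w}, this target has $[u]\ge\E_\pi((h/x)^\kappa-1)_+\ge\kappa\mu/x$. So Proposition~\ref{pro:target} gives $\Pr[Y<x]\le f(\kappa\mu/x)$. If $\mu>1/2$, then
\[
\E\log Y\ge\log6-\int_0^\infty f(\kappa e^t/12)\,dt\ge0 .
\]

If $\mu\le1/2$, apply Lemma~\ref{lem:draws} to the sequence of Theorem~\ref{thm:fresh}, with
\[
X=\frac{h\wedge6}{1-\mu}\le12,\qquad W=\frac Y{1-\mu},\qquad G(s,s')=\big(e^{-1/B}X(s')-X(s)\big)_+ .
\]
For central $s,s'$ with $d=|X(s)-X(s')|$, the larger of the two values of $G$ is at least $(d-2/B)_+\ge100d^2-1600/B^2$. Hence $\E\log(W\wedge2)\ge-1600/B^2$ by Jensen's inequality. Moreover
\[
\log Y\ge\log(1-\mu)+\log(W\wedge2)+\mathbf 1[Y\ge6],
\]
and $\Pr[Y\ge6]\ge2\mu\,g(\kappa/12)\ge1.5\mu\ge-\log(1-\mu)$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junction}]
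By Theorem~\ref{thm:main} we may assume $m\ge1$, and the case $p=1$ is trivial. Call the root and the junctions \emph{heads}. Every other position has a single incoming edge, which comes from a decision position; assign it to the same head as its parent. This partitions the positions into $m+1$ pieces. Order the pieces so that each head comes after all the heads reachable from it.

Once the values of the earlier heads are fixed, a piece is a random game tree. Its terminal positions are random leaves. Its free positions, and the edges from its decision positions to other heads, act as constant leaves.

We process the pieces in order, choosing a value $s_j$ for the $j$th head. Let $p_j(s)$ be the probability that the root value lies in $U$ when the first $j$ heads are given the values $s_1,\dots,s_{j-1},s$ and the later pieces are left unchanged. Write $p_0=p$ and $p_j=p_j(s_j)$. Under the law of the value of piece $j$, the function $p_j(\cdot)$ has mean $p_{j-1}$.

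Choose $s_j$ to minimize $D_j(s)-B\log p_j(s)$, where $D_j$ counts changes within piece $j$, and make those changes. Inductively $p_j>0$. The leaves of piece $j$ are independent of the earlier choices, so Lemma~\ref{lem:steer} gives
\[
\E\big[D_j(s_j)-B\log(p_j/p_{j-1})\big]\le1600/B .
\]
The last head is the root. Thus $p_{m+1}\in\{0,1\}$, and so $p_{m+1}=1$. Summing over $j$,
\[
\E D(U)\le B\log(1/p)+1600(m+1)/B .
\]
Take $B=B_0+\sqrt{m/\log(1/p)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Let $\lambda=\log(1/p)$. If $m\le4\lambda$, use Example~\ref{ex:poisson}. Otherwise let $n$ be the largest even integer not exceeding $m$, so that $n\ge m/2>2\lambda$. Let the root be a uniform chance move to $n$ leaves with fair $0/1$ payoffs, and let $N$ be the number of ones. For an integer $0\le t\le n/8$, let $U$ be the set of values that are at least $1/2+t/n$. Then $D(U)=(n/2+t-N)_+$.

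If $\lambda\le2\log15$, take $t=0$. Then $\pi(U)\ge1/2$, and $\E D(U)$ is of order $\sqrt n$. Otherwise take $t=\lfloor\sqrt{n\lambda/32}\rfloor$, which lies in $[1,n/8]$. For even $n$ and integers $0\le t\le n/8$ one has $\Pr[N\ge n/2+t]\ge\frac1{15}e^{-16t^2/n}$ \cite[Section 7.3]{MV}. This gives $\pi(U)\ge p$, while $\E D(U)\ge t$.
\end{proof}

\end{document}
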